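# The Sample Complexity of Lower Bounds on Negative Log Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Lastras (2019) used rate-distortion theory to bound how much the negative log likelihood of a latent variable model can be lowered by changing its prior. We determine how far such bounds can be improved when they must hold for the unknown source of the data. Take a uniform prior on $k$ latent values that happens to be optimal. Any bound that is valid for the training objective needs, in the worst case, order $k$ samples to confirm this to within a constant. We give an explicit bound that needs only $O(k^{3/4})$ samples for every likelihood function, and we prove that no method does better by more than a constant factor. Below this threshold, the best bound computable from $N$ samples is loose by $\Theta(\log(k^{3/4}/N))$ nats. We also determine the sample complexity of every prior on $k$ values up to a factor $k^{o(1)}$. It is governed by the least likely latent values, and the uniform prior is the easiest.

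## 1 Introduction

A modeler has fitted a latent variable model

$$p(x)=\sum_{z=1}^k p_z\,\ell(x|z)$$

and wonders whether more work on the prior would pay off. She holds fresh independent samples $x_1,\dots,x_N$ from an unknown source $P$, which need not be a mixture of the $\ell(\cdot|z)$. The most that a new prior $q$ can take off her expected negative log likelihood is

$$\Delta(P)=\max_q\ \mathbb E_{X\sim P}\log\frac{\sum_z q_z\,\ell(X|z)}{p(X)} .$$

An upper bound on $\Delta$, subtracted from her current loss, is a lower bound on the negative log likelihood of every prior.

Lastras (2019) proposed answering her question with the statistic

$$\max_z\ \log\Big(\frac1N\sum_{i=1}^N\frac{\ell(x_i|z)}{p(x_i)}\Big),\tag{1}$$

which bounds $\Delta$ at the empirical distribution. Every statistic with that property inherits the overfitting of the empirical optimum. For example, let $\ell(x|z)=\mathbf 1\{x=z\}$, with $p$ and $P$ uniform. Then $\Delta(P)=0$, but the empirical gap is at least $\log(k/N)$.

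We therefore allow any statistic that bounds $\Delta(P)$ with high probability under every source, and ask how small it can be when the prior is in fact optimal. For a uniform prior and the worst likelihood function, we show that the smallest possible slack $\sigma$ satisfies

$$C^{-1}\log\Big(1+\frac{k^{3/4}}N\Big)\ \le\ \sigma\ \le\ C\log\Big(1+\sqrt{\frac{k^{3/4}}N}\Big).\tag{2}$$

With $N=k^{0.8}$ samples, the slack of our bound tends to zero while that of (1) can diverge. With $N=k^{0.7}$, every valid bound can be off by order $\log k$, the order of the trivial bound $\Delta\le\log k$.

The inequality behind (1) is due to Lindsay (1983), and Lastras traced it to the rate-distortion duality of Berger (1971) and Blahut (1972). Harrison and Kontoyiannis (2008) studied the consistency of rate-distortion estimates. Yang and Mandt (2022) optimized the dual bound with neural networks and observed a bias that grows with dimension. Known impossibility results apply through the example above, in which $\Delta(P)=\log k-H(P)$. There, uniformity testing needs order $\sqrt k$ samples (Paninski, 2008), and a valid lower bound on entropy cannot exceed $2\log N+O(1)$ (McAllester and Stratos, 2020). Estimating $\Delta$ to small constant error needs at least order $k/\log k$ samples (Valiant and Valiant, 2011; Wu and Yang, 2016). These results leave the cost of confirming optimality between $\sqrt k$ and roughly $k$, and we know of no earlier result that narrows this range polynomially. Kong and Valiant (2018) showed, for linear prediction under distributional assumptions, that the best attainable loss can be assessed before a good model can be learned.

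Two of our tools are borrowed. Separating heavy from light values goes back to Batu et al. (2013), and using a first sample to reweight a quadratic statistic is the method of Diakonikolas and Kane (2016). The latter also met the exponent $3/4$, in two-sample testing at small Hellinger distance. Our converse uses moment matching, as in Lepski et al. (1999) and Wu and Yang (2016). What we add is a choice of weights that controls $\Delta$, and a pair of sources in which two kinds of observation conceal each other.

## 2 Technical preliminaries

Logarithms are natural, and $C$ denotes a positive absolute constant that may change between occurrences. We assume $k\ge2$ and all $p_z>0$, and we restrict the data alphabet to points with $p(x)>0$. Put

$$r_z(x)=\frac{\ell(x|z)}{p(x)},\qquad c_z=\mathbb E_P\,r_z(X),\qquad d_z=c_z-1,\qquad \Lambda=\max_z\log\frac1{p_z}.$$

Then $\sum_zp_zr_z(x)=1$ for every $x$, and hence $\sum_zp_zc_z=1$. Jensen's inequality gives the population form of (1), namely $\Delta\le\log\max_zc_z$. If some $c_z>1$, moving a little mass toward $z$ improves the prior. Thus $\Delta=0$ exactly when $c_z$ is constant in $z$, in which case $c\equiv1$.

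A **certificate** is a statistic $U\ge0$ of the $N$ samples such that

$$\Pr\{\Delta(P)\le U\}\ge0.9\quad\text{for every source }P.$$

It may be randomized and may depend on $p$ and $\ell$ in any way. It has **slack** at most $\varepsilon$ if $\Pr\{U\le\varepsilon\}\ge0.9$ for every $P$ with $\Delta(P)=0$.

Let $\sigma(N,p)$ be the supremum over likelihood functions of the infimal slack of a certificate. It is nonincreasing in $N$. Let $N^*(p,\varepsilon)$ be the least $N\ge1$ with $\sigma(N,p)\le\varepsilon$.

We write $\mathrm{Hel}^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. This quantity is subadditive over product measures, and $\mathrm{Hel}$ bounds total variation.

## 3 The main mathematical results

**Theorem 1 (the threshold is $k^{3/4}$).** *Let $k$ exceed an absolute constant, let $N\ge1$, and put $\rho=k^{3/4}/N$.*

*(a) Every prior on $k$ values has $\sigma(N,p)\ge C^{-1}\log(1+\rho)$.*

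*(b) The uniform prior has $\sigma(N,p)\le C\log(1+\sqrt\rho)$. More strongly, for every likelihood function there is a certificate with $\mathbb EU\le C\log(1+\sqrt\rho)$ whenever $\max_zc_z\le1+\sqrt k/N$.*

*In particular, the uniform prior has $N^*(p,\varepsilon)=\Theta(k^{3/4})$ for every fixed $\varepsilon>0$.*

For a general prior, let $M=M(p)\in[1,k]$ be the unique solution of

$$\sum_z\min\Big\{1,\frac1{p_z^2M^3}\Big\}=M.\tag{3}$$

When no term is truncated, $M=(\sum_zp_z^{-2})^{1/4}$. The uniform prior has $M=k^{3/4}$.

**Theorem 2 (every prior).** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $k\ge2$ and all priors $p$,*

$$(M+\Lambda)\,e^{-C_\varepsilon\sqrt{\log k}}\ \le\ N^*(p,\varepsilon)\ \le\ C_\varepsilon\,(M+\Lambda)(\log k)^{1/3}.$$

### 3.1 A sharper lower bound on negative log likelihood

The bound (1) rests on replacing the logarithm by a tangent line, which overvalues one very large ratio $r_z(x_i)$. We use the tangent only for small arguments:

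$$h(y)=\begin{cases}y,&0\le y\le1,\\ 1+\log y,&y>1.\end{cases}$$

This function is increasing and concave with $h(0)=0$, so it is subadditive. It also satisfies

$$1+\log y\le h(y)\le y,\qquad h(y)^2\le2y.\tag{4}$$

The certificate has two parameters: a number $G>1$, and a set $S$ of rare latent values with complement $F$. For the uniform prior, $S$ will be empty. Assume $N\ge3$, form three batches of $n=\lfloor N/3\rfloor$ samples, and set

$$\theta=1-\frac1G,\qquad v_0=\frac1{\theta^2n},\qquad \kappa_z=\frac1{np_z}.$$

The first batch estimates how much mass each $z$ could profitably carry. For $v\ge0$, let

$$f_z(v)=\mathbb E\,h\big(v\,r_z(X)/G\big)-v,$$

and let $\hat f_z$ be its empirical version on the first batch. The function $\hat f_z$ is concave, vanishes at $0$, and tends to $-\infty$. So it is nonnegative exactly on an interval $[0,\hat v_z]$, and $\hat f_z(\hat v_z)=0$. Since $h$ is increasing, it follows that

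$$\hat f_z(v)\le\hat v_z\quad\text{for all }v\ge0.\tag{5}$$

Put $\omega_z=v_0+\hat v_z$. Let $\hat c'_z$ and $\hat c''_z$ be the averages of $r_z$ over the second and third batches, and define

$$\hat V=\sum_{z\in F}\omega_z(\hat c'_z-1)(\hat c''_z-1),\qquad R=\Big(\sum_{z\in F}\omega_z^2\kappa_z^2\Big)^{1/2}+\max_{z\in F}\omega_z\kappa_z^2 .$$

Let $\beta=(1+\Lambda)/n$ if $S\neq\emptyset$, and $\beta=0$ otherwise. The certificate is

$$U=C_1\Big[\log G+\frac{\sqrt{|\hat V|+R}}{G}+\sum_{z\in S}\hat v_z+\sqrt\beta+\beta\Big],\tag{6}$$

where $C_1$ is a large absolute constant. Given the ratios $r_z(x_i)$, computing it takes only averages and one scalar root for each $z$.

**Lemma 1.** *Let $V=\sum_{z\in F}\omega_zd_z^2$. Under every source, conditionally on the first batch,*

$$\mathbb E|\hat V-V|\le V/100+CR.$$

*Proof.* For any vector $u$, Cauchy–Schwarz and $\sum_zp_zr_z=1$ give $(\sum_zu_zr_z)^2\le\sum_zu_z^2r_z/p_z$. Hence the covariance $\Sigma$ of $(\hat c'_z)_{z\in F}$ satisfies $\Sigma\preceq\mathrm{diag}(\kappa_zc_z)$.

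Restrict all vectors to $F$, and put $\Omega=\mathrm{diag}(\omega_z)$ and $W=(\sum_F\omega_z^2\kappa_z^2c_z^2)^{1/2}$. The batches are independent, so $\hat V$ has conditional mean $V$ and conditional variance

$$2d^\top\Omega\Sigma\Omega d+\mathrm{tr}(\Omega\Sigma\Omega\Sigma)\le2\sum_F(\omega_zd_z^2)(\omega_z\kappa_zc_z)+W^2\le2VW+W^2 .$$

Writing $c_z=1+d_z$ and using the triangle inequality gives $W\le R+\sqrt{RV}$. Two applications of the arithmetic–geometric mean inequality now give

$$\sqrt{2VW}+W\le V/200+CW\le V/100+CR.\qquad\square$$

**Lemma 2.** *For every choice of $G$ and $S$, the statistic (6) is a certificate.*

*Proof.* Fix $P$ and a prior $q$ attaining $\Delta(P)$. Put

$$Y=h\Big(\sum_{z\in S}q_zr_z(X)/G\Big),\qquad y=\mathbb EY-q(S).$$

By (4) and subadditivity,

$$\Delta\le\log G+y+\sum_{z\in F}f_z(q_z).\tag{7}$$

*Values $z\in F$ with $q_z\le\omega_z$.* We have $f_z(q_z)\le q_z(c_z/G-1)\le q_z|d_z|/G$. By Cauchy–Schwarz, these terms add up to at most $\sqrt V/G$.

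*Values $z\in F$ with $q_z>\omega_z$.* These have $\hat f_z(q_z)<0$. They also lie in the nonrandom set $H=\{z\in F:q_z>v_0\}$, which has at most $1/v_0$ elements. Their contribution is therefore at most

$$D=\sum_{z\in H}|f_z(q_z)-\hat f_z(q_z)|.$$

The number $V_0=v_0\sum_Fd_z^2$ is nonrandom and at most $V$. Cauchy–Schwarz gives $\sum_Hc_z\le(1+\sqrt{V_0})/v_0$. Bounding variances by (4), we obtain

$$\mathbb ED\le\sum_H\sqrt{\frac{2q_zc_z}{Gn}}\le\sqrt{\frac{2\sum_Hc_z}{Gn}}\le\theta\sqrt{\frac{2(1+\sqrt{V_0})}{G}}\le2\log G+\frac{2\sqrt{V_0}}G ,$$

where the last step uses $\theta\le\min\{1,\log G\}$. So $D\le C(\log G+\sqrt V/G)$ with probability at least $0.97$.

*Rare values.* If $S$ is empty, then $y=0$. Otherwise $0\le Y\le1+\Lambda$, so the first-batch average $\bar Y$ has variance at most $\beta(1+y_+)$. Subadditivity and (5) give $\bar Y-q(S)\le\sum_S\hat v_z$. By Chebyshev's inequality, with probability at least $0.97$,

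$$y\le\sum_S\hat v_z+6\sqrt{\beta(1+y_+)}.$$

This implies $y\le2\sum_S\hat v_z+12\sqrt\beta+36\beta$.

Finally, Lemma 1 and Markov's inequality give $V\le2|\hat V|+CR$ with probability at least $0.97$. On the intersection of the three events, (7) yields $\Delta\le U$. $\square$

### 3.2 Proof of the upper bounds

When the prior is optimal or close to it, the weights $\omega_z$ are rarely much larger than $v_0$.

**Lemma 3.** *If $c_z\le(1+G)/2$, then $\Pr\{\hat v_z\ge v\}\le e^{-v/(32v_0)}$ for all $v>0$.*

*Proof.* For $u\in[0,1]$ and $y\ge0$ we have $e^{uh(y)}\le1+ue^uy$. For $y\le1$ this is the mean value theorem. For $y>1$ it follows from $y^u\le1+u(y-1)$ and $e^u(1-u)\le1$.

The event $\hat v_z\ge v$ is the event $\hat f_z(v)\ge0$. By the exponential Markov inequality, its probability is at most $\exp\{unv(e^uc_z/G-1)\}$. Take $u=\theta/4$. Since $c_z/G\le1-\theta/2$, we have $e^uc_z/G-1\le e^{-\theta/4}-1\le-\theta/8$. $\square$

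Suppose that every $c_z\le(1+G)/2$. Lemma 3 gives $\mathbb E\omega_z^2\le Cv_0^2$ and, by a union bound, $\mathbb E\max_z\omega_z\le Cv_0\log k$. Lemma 1 gives $\mathbb E|\hat V|\le2\,\mathbb EV+C\,\mathbb ER$. Using Jensen's inequality and $\theta G=G-1$, we find

$$\mathbb EU\le C\Big[\log G+\frac{\sqrt\Gamma}{G-1}+|S|v_0+\sqrt\beta+\beta\Big],\tag{8}$$

where

$$\Gamma=\frac{\sum_Fd_z^2}{n}+\frac{(\sum_Fp_z^{-2})^{1/2}}{n^2}+\frac{\log k\,\max_Fp_z^{-2}}{n^3}.$$

*Theorem 1(b).* If $N<3$, use $U=\log k$. Otherwise put $\bar\rho=k^{3/4}/n\le5\rho$, and take

$$S=\emptyset,\qquad G=1+\bar\rho^{1/2}+\bar\rho^{3/2}.$$

Suppose $\max_zd_z\le\sqrt k/N$. Since $\sqrt k/N\le\bar\rho\le(G-1)/2$, the bound (8) applies. As $\sum_zd_z=0$, we have $\sum_zd_z^2=\sum_zc_zd_z\le k^{3/2}/n$. Together with $\log k\le Ck^{1/4}$, this gives $\Gamma\le C(\bar\rho^2+\bar\rho^3)$. Hence

$$\mathbb EU\le C\big[\log(1+\sqrt{\bar\rho})+\min\{1,\sqrt{\bar\rho}\}\big]\le C\log(1+\sqrt\rho).$$

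Markov's inequality gives the bound on the slack. $\square$

*Theorem 2, upper bound.* Take $S=\{z:p_z<M^{-3/2}\}$. By (3),

$$|S|\le M,\qquad \sum_Fp_z^{-2}\le M^4,\qquad \max_Fp_z^{-2}\le M^3.$$

When $\Delta=0$, it follows that $\Gamma\le(M/n)^2+(M/n)^3\log k$. Choose $G$, depending only on $\varepsilon$, so that the first term of (8) contributes $\varepsilon/20$. The other terms contribute at most $\varepsilon/20$ once $n\ge C_\varepsilon(M+\Lambda)(\log k)^{1/3}$. Apply Markov's inequality. $\square$

### 3.3 A model whose room for improvement cannot be seen

Let $Z_0=\{z:p_z\le2/k\}$. This set contains at least half of the latent values. From here on, $G$ is a parameter of the construction.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $G\ge C_0$, let $L\ge2$ be an integer, and let $0<\tau_z\le(16G)^{-2L}$ for $z\in Z_0$. Put $m=\sum_{Z_0}\tau_z$, and suppose that $N\ge1$ satisfies*

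$$C_0GN\le m,\qquad m\,(C_0N/m)^L\le1,\qquad C_0G^4N^2\sum_{Z_0}\tau_z^2p_z^2\le1.\tag{9}$$

*Then $\sigma(N,p)\ge\gamma:=(\log G)/50$. Moreover, $\sigma(N',p)\ge\gamma N/(100N')$ for all $N'\ge N$.*

*Proof.* We construct a likelihood function and two random sources.

**The likelihood function.** Put $s=\lceil k/(2Gm)\rceil$ and $t=k/(2s)$. Since $m\le k/(2G)$, we have $Gm/2\le t\le Gm$. The alphabet has three kinds of symbol, which we specify through their ratios:

- a *blank*, with $r_z=1$ for all $z$;
- a *pure symbol* for each latent value $w$, with $r_z=\mathbf 1\{z=w\}/p_z$;
- a *list* for each $(w_1,\dots,w_s)\in Z_0^s$, with $r_z=t\,\#\{i:w_i=z\}+1-t\sum_ip_{w_i}$.

All these vectors are nonnegative and satisfy $\sum_zp_zr_z=1$. To realize them, give each non-pure symbol $x$ a small mass $\pi(x)>0$, and give the pure symbol $z$ the positive mass

$$p_z\Big(1-\sum_{x\text{ non-pure}}\pi(x)r_z(x)\Big).$$

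Then $\ell(x|z)=\pi(x)r_z(x)$ sums to one over $x$, has marginal $\pi$, and has the required ratios.

**The sources.** Let $a,b$ be nonnegative vectors, with $a$ supported on $Z_0$, and write $|a|=\sum_za_z$. Put mass $p_zb_z$ on the pure symbol $z$. Put total mass $|a|/(ts)=2|a|/k$ on lists, with entries drawn independently from $a/|a|$. Normalize to obtain a source $P_{a,b}$.

Before normalization, the integral of $r_z$ is $a_z+b_z$ plus a term that does not depend on $z$. Therefore

$$a_z+b_z\text{ constant in }z\quad\Longrightarrow\quad\Delta(P_{a,b})=0.\tag{10}$$

We draw pairs $(a_z,\delta_z)$ independently and set $b_z=2-a_z+\delta_z$. Outside $Z_0$ we always take $a_z=\delta_z=0$.

Under *hypothesis 0*, $a_z$ is uniform on $[0,1]$ and $\delta_z=0$ for $z\in Z_0$. By (10), the prior is exactly optimal for every resulting source.

To define hypothesis 1, let $\mathsf P_j$ be the Legendre polynomials and put

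$$K(a)=\sum_{j=0}^L(2j+1)\,\mathsf P_j(2G-1)\,\mathsf P_j(2a-1).$$

By orthogonality, $\int_0^1Kg=g(G)$ for every polynomial $g$ of degree at most $L$. The standard bounds $|\mathsf P_j|\le1$ on $[-1,1]$ and $|\mathsf P_j(y)|\le(2y)^j$ for $y\ge1$ give

$$|K(a)|\le(L+1)^2(4G)^L\le(16G)^L\quad\text{on }[0,1].$$

Under *hypothesis 1*, the variable $a_z$, for $z\in Z_0$, has an atom of mass $\tau_z$ at $G$ and density $1-\tau_zK$ on $[0,1]$. We set

$$\delta_z=G\ \text{ if }a_z=G,\qquad \delta_z=-\frac{\tau_zGK(a_z)}{1-\tau_zK(a_z)}\ \text{ otherwise}.$$

We have $\int_0^1K=1$, and on $[0,1]$ we have $\tau_z|K|\le(16G)^{-2}$ and $\tau_zK^2\le1$. So this is a probability law, $b_z\in[1/2,5/2]$, and $\mathbb E_1\delta_z^2\le3\tau_zG^2$. For every continuous $g$,

$$\mathbb E_1g(a_z)-\mathbb E_0g(a_z)=\frac1G\,\mathbb E_1[\delta_z\,g(a_z)]=\tau_z\Big(g(G)-\int_0^1Kg\Big).\tag{11}$$

The right side vanishes for polynomials of degree at most $L$.

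**Hypothesis 1 leaves room for improvement.** Let $T=\{z:a_z=G\}$. By (11), $|a|$ has mean $|Z_0|/2$ and variance $|Z_0|/12$ under both hypotheses. Under hypothesis 1, $|T|$ has mean $m$ and variance at most $m$. Since $k\ge m\ge C_0$, with probability at least $0.99$ we have $k/5\le|a|\le k$ and, under hypothesis 1, also $m/2\le|T|\le2m$.

On this event a sample is a list with probability at least $(2/5)/(2/5+5/2)>1/8$. A list meets $T$ with probability at least

$$1-e^{-sG|T|/|a|}\ge1-e^{-1/4}>1/5.$$

Let $q$ be the average of $p$ and the uniform distribution on $T$. Then $\sum_zq_zr_z\ge1/2$ always, and $\sum_zq_zr_z\ge t/(2|T|)\ge G/8$ on lists that meet $T$. For large $C_0$, this gives

$$\Delta(P_{a,b})\ge\tfrac1{40}\log(G/4)-\log2\ge\gamma.$$

**The samples do not distinguish the hypotheses.** Put $\mu=100N$ and $\lambda=2\mu/t$. Given $a$ and $b$, consider independent counts

$$A_z\sim\mathrm{Poi}(\lambda a_z),\qquad B_z\sim\mathrm{Poi}(\mu p_zb_z).$$

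From these counts one can simulate the sample without knowing $a$ or $b$:

1. Thin $A_z$ into independent Poisson counts $A'_z$ and $A''_z$ with means $\mu a_z/(ts)$ and $\mu a_z/t$.
2. Shuffle together $\sum_zA'_z$ empty lists and $B_z$ copies of each pure symbol $z$. Keep the first $N$ items.
3. Fill the lists from a shuffled pool containing $A''_z$ copies of each $z$.

Each shuffled supply is distributed as an initial segment, of independent Poisson length, of an i.i.d. sequence. So the output can be coupled to equal $N$ independent draws from $P_{a,b}$ unless a supply runs out. We need $N$ items and at most $Ns$ entries. When $|a|\ge k/5$, the supplies have means at least $50N$ and $40Ns$, so a shortage has probability below $0.01$ by the Chernoff bound. The simulation thus errs by at most $0.02$ in total variation under each hypothesis.

Let $Q_{0,z}$ and $Q_{1,z}$ be the two laws of $(A_z,B_z)$. They agree outside $Z_0$. For $z\in Z_0$, the first condition in (9) gives

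$$\mu p_z\le\lambda\le\frac{400N}{Gm}\le G^{-2}.$$

In the Appendix we deduce from this and (11) that

$$\mathrm{Hel}^2(Q_{0,z},Q_{1,z})\le2\tau_z(64\lambda G)^L+CG^4\tau_z^2(\mu p_z)^2.\tag{12}$$

By (9), the sum over $z$ is at most $2(25600/C_0)^L+C/C_0$. For large $C_0$, the two laws of the $N$ samples are therefore within $0.1$ in total variation.

**Conclusion.** Any certificate has $U\ge\gamma$ with probability at least $0.89$ under hypothesis 1, and hence at least $0.79$ under hypothesis 0. The latter bound must hold for some fixed source with $\Delta=0$, so the slack is at least $\gamma$.

For $N'\ge N$, replace each sample by a blank with probability $1-\eta$, where $\eta=N/(100N')$. This multiplies $\Delta$ by exactly $\eta$. With probability at least $0.99$, at most $N$ of the $N'$ samples are not blank. The two laws are therefore within $0.12$, and the same argument gives slack at least $\eta\gamma$. $\square$

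### 3.4 Proof of the converse bounds

*Theorem 1(a).* Suppose first that $\rho\ge\rho_0$, a large absolute constant. Choose

$$\tau_z=k^{-1/4},\qquad L=\Big\lceil\frac{2\log k}{\log\rho}\Big\rceil,\qquad G=\frac{\rho^{1/24}}{16}.$$

Since $\rho\le k^{3/4}$, we have $2\le L\le3\log k/\log\rho$. Hence $(16G)^{2L}\le k^{1/4}$, as Lemma 4 requires. Also $k^{3/4}/2\le m\le k^{3/4}$. The conditions (9) then follow from

$$2C_0G\le\rho,\qquad k(2C_0/\rho)^L\le k\rho^{-L/2}\le1,\qquad 4C_0G^4\le\rho^2.$$

These inequalities and $G\ge C_0$ all hold when $\rho_0$ is large. So $\sigma(N,p)\ge(\log G)/50\ge C^{-1}\log(1+\rho)$.

If $\rho<\rho_0$, apply the construction at sample size $N_0=\lfloor k^{3/4}/\rho_0\rfloor$, which is positive for large $k$ and less than $N$. The second conclusion of Lemma 4 gives $\sigma(N,p)\ge N_0/(CN)\ge C^{-1}\log(1+\rho)$. $\square$

*Theorem 2, lower bound.* Let $w_z$ be the $z$th term of (3). Choose

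$$G=\max\{C_0,e^{51\varepsilon}\},\qquad L=\lceil\sqrt{\log k}\rceil+1,\qquad \tau_z=(16G)^{-2L}w_z.$$

The set $Z_0$ contains the half of the values with the largest $w_z$, so $(16G)^{-2L}M/2\le m\le M$. Since $w_zp_z^2\le M^{-3}$, we also have $\sum\tau_z^2p_z^2\le M^{-2}$.

Consequently (9) holds for every $N\le mk^{-1/L}/(C_0G^2)$, and each such $N\ge1$ has $\sigma(N,p)>\varepsilon$. This proves $N^*\ge Me^{-C_\varepsilon\sqrt{\log k}}$.

For the term $\Lambda$, use a likelihood function with only blank and pure symbols. The source that always emits a blank has $\Delta=0$. Modify it to emit, with probability $1/(10N)$, the pure symbol of a least likely value $z$. The point mass at $z$ then shows that $\Delta\ge\Lambda/(10N)$. The two sample laws are within $0.1$, so $\sigma(N,p)\ge\Lambda/(10N)$ and $N^*\ge\Lambda/(10\varepsilon)$. Averaging the two lower bounds and enlarging $C_\varepsilon$ completes the proof. $\square$

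## 4 Examples and interpretation

**Where the exponent comes from.** Informally, a better prior concentrated on far fewer than $N$ values can be found directly. One spread over $m$ values raises $\sum_zd_z^2$ by at least about $m$, while the sampling noise in that sum is about $k^{3/2}/N$. An improvement can therefore hide when $N\lesssim m\lesssim k^{3/2}/N$. This window closes at $N\asymp k^{3/4}$.

**Matching the aggregate posterior is not enough.** The vector $(p_zc_z)$ is the aggregate posterior. For the sources of Section 3.3, $d_z$ equals $\delta_z-\sum_wp_w\delta_w$ divided by a normalizer that is at least $1/2$. With $\tau_z=k^{-1/4}$, this gives

$$\mathbb E_1\sum_zp_zd_z^2\le12\,G^2k^{-1/4}.$$

For fixed $G$, the $\chi^2$ divergence of the aggregate posterior from the prior thus tends to zero, while $\Delta\ge(\log G)/50$ with probability at least $0.99$. Lastras also suggested the spread of the $\log c_z$ as a qualitative diagnostic. The example shows that a small variance of $c_z$ under the prior does not imply a small gap.

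**Power law priors.** Let $p_z\propto z^{-\alpha}$, with $\alpha\ge0$ and $\varepsilon$ fixed. Solving (3) gives $N^*=k^{e(\alpha)+o(1)}$, where

$$e(\alpha)=\begin{cases}3/4,&\alpha\le1,\\(2\alpha+1)/4,&1\le\alpha\le3/2,\\1,&\alpha\ge3/2.\end{cases}$$

A more concentrated prior is harder to certify. This is the reverse of identity testing, where the uniform distribution is hardest and the least likely values can be discarded (Valiant and Valiant, 2017).

## 5 Conclusions and future work

Confirming that a uniform prior on $k$ values cannot be improved takes $\Theta(k^{3/4})$ samples in the worst case. This is polynomially fewer than any bound on the training objective needs, and polynomially more than uniformity testing suggests. For other priors, the cost is $M(p)+\Lambda$ up to a factor $k^{o(1)}$.

The dependence on a vanishing slack remains open. For $\varepsilon\le1$, Theorem 1 places $N^*$ between constant multiples of $k^{3/4}/\varepsilon$ and $k^{3/4}/\varepsilon^2$. We have not optimized the constants in (6) or tested it on data. The certificate is valid under every source, but it is guaranteed to be small only near optimality, and it is not an estimator of $\Delta$.

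## 6 Appendix

### 6.1 Supporting proof for Equation (12)

Drop the index $z$ and write $\nu=\mu p_z$. We have $0<\nu\le\lambda\le G^{-2}$, and we may assume $G\ge64$. For real $y$, put $\varphi_y(j)=e^{-y}y^j/j!$ for $j\ge0$, and $\varphi_y(j)=0$ for $j<0$.

On $\ell^1(\mathbb Z_{\ge0}^2)$, let $D_1$ and $D_2$ be the forward shifts in the two coordinates, each minus the identity. They commute and have norm at most $2$. Applying $e^{xD_1+yD_2}$ to the unit mass at the origin gives $\varphi_x\otimes\varphi_y$.

Put $J=\lambda D_1-\nu D_2$, so that $\|J\|\le4\lambda$, and put $\zeta=\varphi_0\otimes\varphi_{2\nu}$. Then

$$Q_0=\mathbb E_0[e^{aJ}]\,\zeta,\qquad Q_1=\mathbb E_1[e^{aJ}e^{\nu\delta D_2}]\,\zeta .$$

Taylor's formula reads

$$e^{\nu\delta D_2}=I+\nu\delta D_2+\nu^2\delta^2\int_0^1(1-u)\,D_2^2\,e^{u\nu\delta D_2}\,du.$$

Accordingly, write $Q_1-Q_0=\Phi+\Psi$, where $\Psi$ is the contribution of the integral remainder.

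**The first two orders.** By (11),

$$\Phi=\tau\Big(e^{GJ}-\int_0^1K(a)e^{aJ}da\Big)(I+\nu GD_2)\,\zeta .$$

In the power series of the first factor, all terms of degree at most $L$ cancel. Since $\|I+\nu GD_2\|\le2$, $64\lambda G\le1$ and $L\ge2$,

$$\|\Phi\|_1\le2\tau\sum_{j>L}\frac{(4\lambda)^j\big(G^j+(16G)^L\big)}{j!}\le4\tau\sum_{j>L}\frac{(64\lambda G)^j}{j!}\le\tau(64\lambda G)^L.$$

**The remainder.** With $y=\nu(2-a+u\delta)$,

$$\Psi(i,j)=\nu^2\,\mathbb E_1\Big[\delta^2\varphi_{\lambda a}(i)\int_0^1(1-u)\big(\varphi_y(j-2)-2\varphi_y(j-1)+\varphi_y(j)\big)du\Big].$$

Here $0\le a\le G$, $|y|\le\nu G\le1$ and $\mathbb E_1\delta^2\le3\tau G^2$. Writing $j'=\max\{j-2,0\}$, we get

$$|\Psi(i,j)|\le C\tau G^2\nu^2\,\frac{(\lambda G)^i}{i!}\,\frac{(\nu G)^{j'}}{j'!}.$$

Restricting the integral that defines $Q_0$ to $a\in[1/2,1]$ gives

$$Q_0(i,j)\ge C^{-1}\frac{(\lambda/2)^i\,\nu^j}{i!\,j!}.$$

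Therefore

$$\sum_{i,j}\frac{\Psi(i,j)^2}{Q_0(i,j)}\le C\tau^2G^4\nu^4e^{2\lambda G^2}\Big(1+\frac1\nu+\frac1{\nu^2}\sum_{l\ge0}\frac{(l+1)(l+2)(\nu G^2)^l}{l!}\Big)\le C\tau^2G^4\nu^2 .$$

**Combining the estimates.** At each point,

$$(\sqrt{Q_1}-\sqrt{Q_0})^2\le\min\Big\{|\Phi+\Psi|,\ \frac{(\Phi+\Psi)^2}{Q_0}\Big\}\le2|\Phi|+\frac{4\Psi^2}{Q_0}.$$

For the last step, use the first entry of the minimum when $|\Phi|\ge|\Psi|$, and the second otherwise. Summing over $(i,j)$ proves (12). $\square$
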